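\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Perr}{P_{\mathrm{err}}}

\title{An exact Maxwell construction for generic fountain codes,\\
and the error exponent of binary Raptor codes\\ with a random precode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an exact description of maximum-likelihood erasure decoding in the
Poisson model, for every fountain code with generic coefficients and at every
length. Attach an independent exponential variable to each input symbol.
Belief propagation succeeds with the probability that this vector lies in a
certain union of boxes. We prove that maximum-likelihood decoding succeeds
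with the probability that it lies in their convex hull. For LT codes we deduce
the exact law of the generic rank, also when the number of output symbols is
fixed.

We then apply the identity to binary codes with $k$ input symbols, $O(k)$
output symbols and average degree $O(\log k)$. For a Raptor code with a
uniformly random precode, an explicit formula gives the maximum-likelihood
error probability up to a factor polynomial in $k$, however small that
probability is. We also determine the error exponent of these Raptor codes for
every limiting degree distribution.
\end{abstract}

\section{Introduction}

A fountain code turns $k$ input symbols into a stream of independent output
symbols, each of them a linear combination of a random subset of the input. In
Luby's LT codes \cite{lt}, the size of the subset is drawn from a degree
distribution $\Omega$, and the subset is uniform given its size. Raptor codes
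\cite{raptor} protect the input by a precode before applying an LT code. A
receiver that holds $n$ output symbols can run belief propagation, which
repeatedly solves an equation with one unknown. It can also solve the whole
linear system, which is maximum-likelihood (ML) decoding.

Belief propagation is well understood. Karp, Luby and Shokrollahi \cite{kls}
computed its error probability by dynamic programming. Maneva and Shokrollahi
\cite{ms} let the possible output symbols arrive independently of one another.
In this \emph{Poisson model} the decoder is a one-dimensional Markov chain,
and its limit follows from a theorem of Darling and Norris \cite{dn}.
Standardized Raptor codes, however, are designed for ML decoding, and there
the error probability has been studied through union and Bonferroni bounds
\cite{lazaro,llbp}. The union bound can exceed $1$ while the true probability
is exponentially small.

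We take up for ML decoding the two questions that \cite{ms} studied for belief
propagation: the behaviour of the decoder at finite length, and its limit for
long codes. We start with codes whose nonzero coefficients are \emph{generic},
which models a large alphabet. Our main result, Theorem~\ref{thm:maxwell},
holds in the Poisson model for an arbitrary distribution on subsets. Let
$T_1,\dots,T_k$ be independent exponential variables of mean $1$, and consider
the random function
\[
U\ \longmapsto\ \sum_{v\in U}T_v-\E[\text{number of output symbols that involve a symbol of }U]
\]
on sets of input symbols. The set left undecoded by belief propagation has the
law of the set at which a local ascent of this function stops. We prove that
the set left undecoded by ML decoding has the law of its global maximizer, and
that the maximum determines the law of the rank. Such a relation between the
two decoders is known for long codes as the Maxwell construction \cite{mmu}.
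Here it holds with no error term. For LT codes it gives the distribution
function of the generic rank as an integral over an explicit polytope, also
for fixed $n$ (Theorem~\ref{thm:lt}).

Because the identity needs no symmetry, it can be applied to an LT code
conditioned to have a given binary vector in its kernel. This carries it over
to binary codes (Theorem~\ref{thm:binary}). Suppose that $n=O(k)$ and the
average degree is $O(\log k)$. Then the binary rank is within $O(\log k)$ of
the generic rank with high probability, and this order cannot be improved.
With a precode of uniformly random parity checks, the ML error probability
agrees with an explicit formula up to a factor $k^{O(1)}$. The same bounds
give the exact error exponent of this ensemble whenever the degree
distributions converge (Theorem~\ref{thm:exp}).

The generic rank is the size of a maximum matching, and the closest earlier
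result is geometric. Postnikov \cite{postnikov} showed that mixed volumes of
coordinate simplices are decided by a marriage condition. In our terms, this
gives the probability that exactly $k$ output symbols suffice. Our proof is
instead a Wiener--Hopf factorization, modelled on the one for random walks
\cite{feller}. The description of belief propagation by exponential thresholds
is Sellke's construction for epidemics \cite{sellke} applied to the chain of
\cite{ms}, and we claim no novelty for it. Zhang and Ren \cite{zr} recently
obtained exact failure probabilities for cuckoo hashing, a matching problem of
the same kind, from a polynomial expansion of the perfect matching indicator.

On the algebraic side, the thresholds for full binary rank and for full
matching coincide when all equations have the same degree, at least three
\cite{dgm,ps}. Coja-Oghlan et al.\ \cite{cegh} found the rank of a wide class
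of sparse random matrices, over any field, up to $o(k)$. Glasgow, Kwan, Sah
and Sawhney \cite{gkss} showed that the real rank of the random bipartite
graph $G(k,k,c/k)$, for $c\ne e$, differs from its matching number by an
amount bounded in probability. These results describe typical matrices. The
error exponent depends on exponentially rare ones.

Section~\ref{sec:def} defines the decoders and the model.
Section~\ref{sec:as} gives the error exponent, as a consequence of the
finite-length results proved in Section~\ref{sec:fin}. The last section
discusses what remains open.

\section{Background and Definitions}
\label{sec:def}

Let $V=\{1,\dots,k\}$ index the input symbols. We identify an output symbol
with the nonempty set $A\subseteq V$ of its neighbors and call it a
\emph{row}. The received rows, with repetitions, form a matrix whose entry
$(A,v)$ is nonzero exactly when $v\in A$. We write $\E[X;\mathcal A]$ for the
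expectation of $X$ times the indicator of the event $\mathcal A$, and
$x_+=\max\{x,0\}$. Exponential variables have mean $1$.

\subsection{Belief propagation and maximum likelihood}

When $U$ is the set of undecoded symbols, the \emph{ripple} consists of those
$v\in U$ for which some row has $A\cap U=\{v\}$. Belief propagation starts
with $U=V$ and removes one element of the ripple from $U$ at each step. It
succeeds if it reaches $U=\emptyset$.

The ML decoder recovers $v$ if every vector in the kernel of the matrix
vanishes at $v$. In a \emph{binary} code the nonzero entries equal $1\in\F_2$.
We denote the kernel by $\cK$ and its dimension by $\nu_2$. In a
\emph{generic} code the nonzero entries are independent indeterminates, and we
denote the dimension of the kernel by $\nu$. Always $\nu_2\ge\nu$. If the
entries are independent uniform nonzero elements of $\F_q$, then by the
Schwartz--Zippel lemma the kernel has dimension $\nu$ except with probability
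at most $k/(q-1)$.

Let $N(U)$ be the number of rows that meet $U$. The generic rank is the size
of a maximum matching between rows and columns \cite{edmonds67}, so the defect
form of Hall's theorem gives
\begin{equation}\label{eq:hall}
\nu=\max_{U\subseteq V}f(U),\qquad f(U)=|U|-N(U).
\end{equation}
The function $f$ is supermodular: $f(U)+f(S)\le f(U\cap S)+f(U\cup S)$. Hence
it has a smallest maximizer $\cU$. The kernel vectors that vanish at $v$ form
a space of dimension $\max_{U\not\ni v}f(U)$. Therefore $\cU$ is exactly the
set of symbols that the generic ML decoder does not recover.

\subsection{The Poisson model}

A \emph{Poisson model} on $V$ is a family of rates $\lambda_A\ge0$, one for
each nonempty $A\subseteq V$. The row $A$ is received a Poisson number of
times with mean $\lambda_A$, independently for different $A$. We put
\[
\rho(U)=\E N(U)=\sum_{A:\,A\cap U\ne\emptyset}\lambda_A .
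\]
Repeated rows do not affect a binary code. For such a code this is the model
of \cite{ms}, with the set $A$ present with probability $1-e^{-\lambda_A}$.

\subsection{LT codes and Raptor codes}

An LT code with degree distribution $\Omega=(\Omega_1,\dots,\Omega_k)$ draws
the row $A$ with probability $\Omega_{|A|}/\binom{k}{|A|}$. Its Poisson model
with mean $n$ has $\lambda_A=n\Omega_{|A|}/\binom{k}{|A|}$. Let
$\bar d=\sum_d d\,\Omega_d$ be the average degree. For $0\le u\le k$ and
$1\le l\le k$ define
\[
\pi_d(u)=\binom{k-u}{d}\Big/\binom{k}{d},\qquad
r_u=1-\sum_d\Omega_d\,\pi_d(u),\qquad
w_{u,l}=\min\{1,u/l\}.
\]
Thus $r_u$ is the probability that a row meets a given set of size $u$. It is
concave in $u$, with $r_0=0$ and $r_k=1$.

By a \emph{Raptor code} we mean a binary LT code whose $k$ input symbols are
constrained by $h<k$ parity checks, chosen independently and uniformly from
$\F_2^k$. We let $\Perr$ be the probability that these checks and
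\emph{exactly} $n$ output symbols do not determine the input. The probability
is over both the checks and the output symbols.

Given $\cK$, its nonzero vectors satisfy the checks with probability $2^{-h}$
each, pairwise independently. With $\mu=(2^{\nu_2}-1)2^{-h}$, the first and
second moment bounds give
\begin{equation}\label{eq:precode}
\tfrac12\,\E\min\{1,\mu\}\ \le\ \Perr\ \le\ \E\min\{1,\mu\}.
\end{equation}

\section{Asymptotic Analysis of Raptor Codes}
\label{sec:as}

Consider a sequence of Raptor codes with $k\to\infty$,
$n/k\to\beta\in(0,\infty)$ and $h/k\to\chi\in[0,1)$. Suppose that their degree
distributions converge pointwise to a probability distribution on the positive
integers, with generating function $\Omega(x)$. No moment condition is
imposed. For $0\le\alpha\le1$ and $0\le\eta\le\frac12$ put
\begin{align*}
\Psi(\alpha,\eta)={}&-\beta\ln\bigl(1-\eta+\eta\,\Omega(1-\alpha)\bigr)-\chi\ln(1-\eta)\\
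&+(1-\eta\alpha)\ln(1-\eta\alpha)+\eta\alpha\ln\bigl(\alpha(1-\eta)\bigr),
\end{align*}
where $0\ln0=0$.

\begin{theorem}\label{thm:exp}
For such a sequence of binary Raptor codes with uniformly random precodes,
\[
\lim_{k\to\infty}-\frac1k\ln\Perr
=\min_{0\le\alpha\le1}\ \max_{0\le\eta\le1/2}\Psi(\alpha,\eta).
\]
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:binary} and Lemma~\ref{lem:kraw} below, with their
notation. The degree distributions are tight and no degree exceeds $k$. Hence
$\bar d/k\to0$ and $\gamma\to0$, and $\ln\Perr=\ln B+o(k)$.

Uniformly in $\alpha=u/k$ we have $r_u=1-\Omega(1-\alpha)+o(1)$. The sum
$\frac1k\sum_l\ln(1-\eta w_{u,l})$ is a Riemann sum of a monotone function
with values in $[-\ln2,0]$. It therefore differs by $O(1/k)$ from
\[
\int_0^1\ln\bigl(1-\eta\min\{1,\alpha/s\}\bigr)\,ds
=(1-\eta\alpha)\ln(1-\eta\alpha)+\eta\alpha\ln\bigl(\alpha(1-\eta)\bigr).
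\]
So $-\frac1k\ln\bigl((1-\eta)^hG_u(\eta)\bigr)=\Psi(u/k,\eta)+o(1)$, uniformly
in $u$ and $\eta$. Since $\Psi$ is continuous, the claim follows from the
definition of $B$.
\end{proof}

The two ends of the range of $\eta$ are familiar. The value
$\Psi(\alpha,\frac12)$ is the exponent of the union bound over words of weight
$\alpha k/2$. At the other end, $\Psi(\alpha,0)=0$ and
$\partial_\eta\Psi(\alpha,0)=\chi-\Phi(\alpha)$, where
\[
\Phi(\alpha)=\alpha-\alpha\ln\alpha-\beta\bigl(1-\Omega(1-\alpha)\bigr).
\]
The exponent is thus positive whenever $\chi>\max\Phi$. Moreover
$-\Phi'(1-t)=\beta\,\Omega'(t)+\ln(1-t)$ is the function whose first sign
change locates the end of belief propagation \cite{dn,ms}.

For example, take $\beta=1$ and the soliton distribution
$\Omega_d=1/(d(d-1))$, $d\ge2$. Then $\Phi\equiv0$, so $\Perr$ is
exponentially small for every $\chi>0$. On the other hand,
$\Psi(\alpha,\frac12)=(\chi-\alpha/2)\ln2+o(\alpha)$ as $\alpha\to0$, so for
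small $\chi$ the union bound is exponentially large.

\section{Finite-length Analysis of Fountain Codes}
\label{sec:fin}

\subsection{The Maxwell construction}

Fix any Poisson model $\lambda$, and let $T=(T_v)_{v\in V}$ be independent
exponential variables. In \eqref{eq:hall} the rows are random and each input
symbol has weight $1$. We now replace the rows by their mean and make the
weights random:
\[
f^*(U)=\sum_{v\in U}T_v-\rho(U),\qquad D=\max_{U\subseteq V}f^*(U).
\]
The function $f^*$ is also supermodular. Let $\cU^*$ be its smallest
maximizer. For an ordering $\sigma$ of $V$, let $b^\sigma_v$ be the total rate
of the sets whose last element is $v$, and put
$\cB=\bigcup_\sigma\prod_{v\in V}[0,b^\sigma_v]$.

\begin{theorem}\label{thm:maxwell}
The following hold in every Poisson model.
\begin{enumerate}
\item[(a)] For all $U\subseteq V$ and $\theta\ge0$,
\[
\E\bigl[(1+\theta)^{-\nu};\ \cU=U\bigr]=\E\bigl[e^{-\theta D};\ \cU^*=U\bigr].
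\]
In particular $\cU$ and $\cU^*$ have the same law, and $D$ is distributed as a
sum of $\nu$ independent exponential variables.
\item[(b)] The set left undecoded by belief propagation has the law of the set
obtained from $V$ by deleting one element at a time without decreasing $f^*$,
for as long as this is possible.
\item[(c)] Belief propagation succeeds with probability $\Pr[T\in\cB]$.
Generic ML decoding succeeds with probability
$\Pr[T\in\operatorname{conv}\cB]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A set $U$ is the smallest maximizer of a supermodular function $g$ if and
only if
\begin{equation}\label{eq:split}
g(S)<g(U)\ \text{ for all }S\subsetneq U,\qquad
g(U\cup S)-g(U)\le0\ \text{ for all }S\subseteq V\setminus U.
\end{equation}
These conditions are clearly necessary. If they hold, then every
$S\subseteq V$ satisfies
\[
g(S)\le g(S\cap U)+g(S\cup U)-g(U)\le g(S\cap U)\le g(U),
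\]
and the last inequality is strict unless $S\supseteq U$.

The traces $A\cap U$ of the rows that meet $U$ form a Poisson model
$\lambda^U$ on $U$. The rows that avoid $U$ form an independent Poisson model
$\lambda_{V\setminus U}$ on $V\setminus U$. Their functions \eqref{eq:hall}
are $S\mapsto f(S)$ and $S\mapsto f(U\cup S)-f(U)$, respectively. By
\eqref{eq:split}, $\cU=U$ exactly when the smallest maximizer is the whole
ground set in the first model and is empty in the second. The same
decomposition holds for $f^*$, with the independent families $(T_v)_{v\in U}$
and $(T_v)_{v\notin U}$.

For complex $z$ define
\begin{align*}
L_\lambda(z)&=\E\bigl[z^{-f(V)};\ \cU=V\bigr],&
L^*_\lambda(z)&=\E\bigl[e^{-(z-1)f^*(V)};\ \cU^*=V\bigr],\\
R_\lambda(z)&=\E\bigl[z^{-f(V)};\ \cU=\emptyset\bigr],&
R^*_\lambda(z)&=\E\bigl[e^{-(z-1)f^*(V)};\ \cU^*=\emptyset\bigr].
\end{align*}
All four equal $1$ when $V$ is empty. Otherwise they have the following
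properties.
\begin{itemize}
\item On $\{\cU=V\}$ we have $f(V)\ge1$, so $|L_\lambda(z)|\le1$ for
$|z|\ge1$. On $\{\cU^*=V\}$ we have $f^*(V)>0$, so $|L^*_\lambda(z)|\le1$ for
$\operatorname{Re}z\ge1$. Both functions tend to $0$ as $z\to+\infty$.
\item On $\{\cU=\emptyset\}$ we have $0\le-f(V)\le N(V)$, so $R_\lambda$ is
entire. On $\{\cU^*=\emptyset\}$ we have $0\le-f^*(V)\le\rho(V)$, so
$R^*_\lambda$ is entire and $|R^*_\lambda(z)|\le1$ for
$\operatorname{Re}z\le1$.
\end{itemize}
The two models are linked by the fact that $\E z^{-f(V)}$ and
$\E e^{-(z-1)f^*(V)}$ are both equal to $z^{-k}e^{(z-1)\rho(V)}$. Splitting
each expectation according to the smallest maximizer gives
\begin{align}
z^{-k}e^{(z-1)\rho(V)}&=\sum_{U\subseteq V}L_{\lambda^U}(z)\,R_{\lambda_{V\setminus U}}(z)
&&(z\ne0),\label{eq:wh}\\
z^{-k}e^{(z-1)\rho(V)}&=\sum_{U\subseteq V}L^*_{\lambda^U}(z)\,R^*_{\lambda_{V\setminus U}}(z)
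&&(\operatorname{Re}z\ge1).\label{eq:whstar}
\end{align}

We show by induction on $k$ that $R_\lambda=R^*_\lambda$ everywhere, and that
$L_\lambda=L^*_\lambda$ for $\operatorname{Re}z\ge1$. Let $k\ge1$. By the
induction hypothesis, the terms of \eqref{eq:wh} and \eqref{eq:whstar} with
$U\ne\emptyset,V$ agree. Hence
\[
R_\lambda(z)-R^*_\lambda(z)=L^*_\lambda(z)-L_\lambda(z)\qquad(\operatorname{Re}z\ge1).
\]
The left side is entire. By this identity it is bounded on
$\operatorname{Re}z\ge1$ and tends to $0$ as $z\to+\infty$.

Next consider the region $\operatorname{Re}z\le1$, $|z|\ge1$. There the left
side of \eqref{eq:wh} has modulus at most $1$. So does every term with
$U\ne\emptyset$, because
$R_{\lambda_{V\setminus U}}=R^*_{\lambda_{V\setminus U}}$ by induction. The
remaining term $R_\lambda$ is therefore bounded in this region, and so is
$R^*_\lambda$. The rest of the plane lies in the unit disc. By Liouville's
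theorem $R_\lambda-R^*_\lambda$ is constant, hence zero. This completes the
induction.

Finally, $\nu=f(U)$ on $\{\cU=U\}$, and $D=f^*(U)$ on $\{\cU^*=U\}$. So both
sides of (a) equal $L_{\lambda^U}(1+\theta)\,R_{\lambda_{V\setminus U}}(1)$.

(b) For $v\in U$ let $\Lambda_v(U)=\sum_{A:\,A\cap U=\{v\}}\lambda_A$.
Deleting $v$ from $U$ does not decrease $f^*$ exactly when
$T_v\le\Lambda_v(U)$. Call the set of such $v$ the ripple of the deletion
process. In both processes a symbol stays in the ripple until it is removed,
so the final set does not depend on the order of removals. Let both always
remove the smallest element of the ripple.

In both processes each $v$ starts in the ripple independently, with
probability $1-e^{-\Lambda_v(V)}$. When $U$ shrinks to $U'$, each $v\in U'$
outside the ripple joins it independently, with probability
$1-e^{-(\Lambda_v(U')-\Lambda_v(U))}$. For the deletion process this is the
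lack of memory of $T_v$. For belief propagation it holds because the sets $A$
with $A\cap U'=\{v\}\ne A\cap U$ have not yet been inspected, and these
families are disjoint for different $v$. The two processes are thus the same
Markov chain.

(c) All elements can be deleted in the order $\sigma$ exactly when
$T_v\le b^\sigma_v$ for all $v$. With (b), this gives the first statement.

By (a), generic ML decoding succeeds with probability
$\Pr[\cU^*=\emptyset]$. This is the probability that $T$ lies in the
polymatroid $\{t\ge0:\sum_{v\in U}t_v\le\rho(U)\text{ for all }U\}$. The
vector $b^\sigma$ is the greedy vector of $\rho$ for the reverse of $\sigma$.
By Edmonds' theorem \cite{edmonds70}, the polymatroid contains every greedy
vector, and each of its vertices is a greedy vector with some coordinates set
to zero. So it equals $\operatorname{conv}\cB$.
\end{proof}

\subsection{LT codes and a fixed number of output symbols}

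We use R\'enyi's representation \cite{feller}. The $i$-th largest of $m$
independent exponential variables is $\sum_{l=i}^mZ_l/l$, where
$Z_1,\dots,Z_m$ are again independent exponential variables. Hence
\begin{equation}\label{eq:renyi}
\text{the sum of the $u$ largest equals }\sum_{l=1}^m w_{u,l}Z_l .
\end{equation}
For $0\le h<k$ define the polytope
\[
Q_h=\Bigl\{(\xi_{h+1},\dots,\xi_k)\ge0:\ \sum_{l=h+1}^k w_{u,l}\,\xi_l\le r_u
\ \text{ for }u=1,\dots,k\Bigr\}.
\]

\begin{theorem}\label{thm:lt}
Consider a generic LT code with any degree distribution, and let $0\le h<k$.
In the Poisson model with mean $n$,
\[
\Pr[\nu\le h]=\Pr\bigl[(Z_{h+1},\dots,Z_k)\in nQ_h\bigr].
\]
With exactly $n\ge k-h$ output symbols,
\[
\Pr[\nu\le h]=\frac{n!}{(n-k+h)!}\int_{Q_h}\Bigl(1-\sum_l\xi_l\Bigr)^{n-k+h}d\xi .
\]
This is the probability that the first $k-h$ spacings of $n$ independent
uniform points in $[0,1]$ form a vector in $Q_h$.
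\end{theorem}

\begin{proof}
For $0\le g\le k$ put
\[
D_g=\max_{0\le u\le k}\Bigl(\sum_{l>g}w_{u,l}Z_l-nr_u\Bigr),\qquad
Y_g=\max_{g\le u\le k}\Bigl(\sum_{l>g}w_{u,l}Z_l-nr_u\Bigr).
\]
By \eqref{eq:renyi} we have $D=D_0\ge D_1\ge\dots\ge D_k=0$. Let $\nu^*$ be
the least $g$ with $D_g=0$.

Let $g\ge1$. For $u\le g\le l$ we have $w_{u,l}=(u/g)w_{g,l}$, and
$r_u\ge(u/g)r_g$ by concavity. So in both $D_{g-1}$ and $D_g$, a term with
$u\le g$ is at most $u/g$ times the term with $u=g$. Also $w_{u,g}=1$ for
$u\ge g$. It follows that
\[
D_g=(Y_g)_+,\qquad D_{g-1}=(Z_g+Y_g)_+ .
\]
Thus $\{\nu^*=g\}=\{Y_g\le0<Z_g+Y_g\}$, and on this event
\[
D=Z_1+\dots+Z_{g-1}+(Z_g+Y_g).
\]
The variable $Y_g$ depends only on $Z_{g+1},\dots,Z_k$. By lack of memory, the
$g$ summands are independent exponential variables given $\nu^*=g$. Hence
$\E e^{-\theta D}=\E(1+\theta)^{-\nu^*}$ for all $\theta\ge0$. By
Theorem~\ref{thm:maxwell}(a), $\nu$ and $\nu^*$ have the same law. The first
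formula follows, since $\nu^*\le h$ means $D_h=0$.

Let $P_n$ be the probability that $\nu\le h$ with exactly $n$ output symbols.
For the Poisson model with mean $t$, the first formula reads
\[
\sum_{n\ge0}\frac{t^n}{n!}P_n=t^{k-h}\int_{Q_h}e^{t(1-\sum_l\xi_l)}\,d\xi .
\]
Comparing coefficients of $t^n$ gives the second formula. The constraint $u=k$
gives $\sum_l\xi_l\le1$ on $Q_h$, and there the normalized integrand is the
joint density of the first $k-h$ spacings.
\end{proof}

\subsection{Implications for binary codes}

From now on exactly $n\ge1$ output symbols are received, unless we say
otherwise. Define
\[
G_u(\eta)=\frac{(1-\eta r_u)^n}{\prod_{l=1}^k(1-\eta w_{u,l})},\qquad
B=\max_{0\le u\le k}\ \min_{0\le\eta\le1/2}(1-\eta)^hG_u(\eta).
\]
We also need a correction term. Let $\kappa_d(j)=\E(-1)^{|A\cap X|}$, where
$X\subseteq V$ is a fixed set of size $j$ and $A$ is a uniform set of size
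$d$. Let $\gamma$ be the largest of the numbers
\[
\sum_d\Omega_d\bigl(\kappa_d(j)-\pi_d(2j)\bigr),\qquad
\sum_{d\text{ even}}\Omega_d\bigl(\kappa_d(j)-\pi_d(2j)\bigr)
-\sum_{d\text{ odd}}\Omega_d\,\kappa_d(j),
\]
over $0\le j\le k/2$. The choice $j=0$ shows that $\gamma\ge0$. Put
\[
K=2e\sqrt{n(k+1)}\,(1+\gamma)^n .
\]

\begin{theorem}\label{thm:binary}
There is an absolute constant $c>0$ such that, for all $k,n\ge1$, all
$0\le h<k$ and every degree distribution,
\begin{enumerate}
\item[(a)] the LT code satisfies $\E\,2^{\nu_2-\nu}\le K$;
\item[(b)] the binary Raptor code with $h$ uniformly random checks satisfies
\[
c\,\min\bigl\{1/n,\ (1-\bar d/k)^n\bigr\}\,B\ \le\ \Perr\ \le\ KB .
\]
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:kraw}
There is an absolute constant $C$ such that
$\gamma\le C/k+\sum_{d>k/2}\Omega_d$.
\end{lemma}

The last sum is at most $2\bar d/k$. So if $n=O(k)$ and $\bar d=O(\log k)$,
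then $K=k^{O(1)}$, and (b) determines $\Perr$ up to a polynomial factor.

By (a), $\Pr[\nu_2-\nu\ge\log_2K+s]\le2^{-s}$. If $n=O(k)$ and all degrees are
at most $k/2$, then $\log_2K\le\log_2k+O(1)$, whatever the average degree. A
logarithmic gap does occur. When all degrees equal $2$, the difference
$\nu_2-\nu$ counts the components of a random multigraph that contain a cycle.
At $n=k/2$ the mean of this count has order $\log k$ \cite{jklp}.

\subsection{The upper bounds}

The idea is to count the vectors of $\cK$ with a weight that is exponential in
$\nu$. Fix $x\in\F_2^k$ and $0\le\eta\le\frac12$, and set $\theta=1-2\eta$.
Let $X$ be the support of $x$ if $x$ has weight at most $k/2$, and the
complement of the support otherwise. Write $j=j(x)=|X|\le k/2$. Call a row
\emph{good} if it is orthogonal to $x$. For a single random row $A$, and a set
$U\supseteq X$ of size $2j$, let
\[
p=\Pr[A\text{ is good}],\qquad p'=\Pr[A\text{ is good and }A\cap U=\emptyset].
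\]
By symmetry $p'$ does not depend on the choice of $U$. Clearly
$p'\le1-r_{2j}$. The number $2p-1-p'$ is the first expression in the
definition of $\gamma$ if $X$ is the support of $x$, and the second otherwise.
Therefore
\begin{align}
p+\theta(p-p')&=1-\eta+\eta p'+(1-\eta)(2p-1-p')\notag\\
&\le1-\eta r_{2j}+(1-\eta)\gamma\ \le\ a,
\qquad\text{where } a=(1-\eta r_{2j})(1+\gamma).\label{eq:row}
\end{align}

We work first in the Poisson model with mean $t$. The event $x\in\cK$ says
that all rows are good, and it has probability $e^{-t(1-p)}$. Given this
event, the rows form the Poisson model in which the good sets keep their rates
and all other rates are zero. We apply Theorem~\ref{thm:maxwell}(a) to that
model.

Let $U$ consist of $X$ and the $j$ elements outside $X$ with the largest
$T_v$. Then $D\ge\sum_{v\in U}T_v-t(p-p')$. By \eqref{eq:renyi},
\begin{align*}
J:=\E\exp\Bigl(-\theta\sum_{v\in U}T_v\Bigr)
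&=(1+\theta)^{-2j}\prod_{l=j+1}^{k-j}\frac{l}{l+\theta j}\\
&=\frac{\binom{2j}{j}4^{-j}}{\binom kj}\ \prod_{l=1}^k\frac1{1-\eta w_{2j,l}} .
\end{align*}
The second line uses $1+\theta=2(1-\eta)$ and $l+\theta j=(l+j)-2j\eta$.
Together with \eqref{eq:row}, this gives, in the Poisson model,
\[
\E\bigl[(2-2\eta)^{-\nu};\ x\in\cK\bigr]\le e^{-t(1-p)+\theta t(p-p')}J\le e^{-t}e^{ta}J .
\]

That model has exactly $n$ rows with probability $e^{-t}t^n/n!$. Take $t=n/a$
and use $n!\le e\sqrt n\,(n/e)^n$. We find that with exactly $n$ rows the same
expectation is at most $e\sqrt n\,a^nJ$. At most $2\binom kj$ vectors have
$j(x)=j$, so
\begin{equation}\label{eq:key}
\sum_{x:\,j(x)=j}\E\bigl[(2-2\eta)^{-\nu};\ x\in\cK\bigr]
\le2e\sqrt n\,(1+\gamma)^n\binom{2j}{j}4^{-j}\,G_{2j}(\eta).
\end{equation}
Furthermore,
\begin{equation}\label{eq:central}
\sum_{j=0}^m\binom{2j}{j}4^{-j}=(2m+1)\binom{2m}{m}4^{-m}\le\sqrt{2m+1}.
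\end{equation}
Now $|\cK|=2^{\nu_2}$ and $G_u(0)=1$. Summing \eqref{eq:key} over $j\le k/2$
with $\eta=0$ proves Theorem~\ref{thm:binary}(a).

For (b), let $\eta_j$ minimize $(1-\eta)^hG_{2j}(\eta)$ on $[0,\frac12]$. Note
that $\min\{1,2^{\nu-h}\}\le(1-\eta)^{h-\nu}$ for every $\eta$ in this
interval. By \eqref{eq:precode} and $\nu_2\ge\nu$,
\begin{align*}
\Perr&\le\E\bigl[2^{\nu_2-\nu}\min\{1,2^{\nu-h}\}\bigr]\\
&\le\sum_{j\le k/2}(1-\eta_j)^h\sum_{x:\,j(x)=j}\E\bigl[(2-2\eta_j)^{-\nu};\ x\in\cK\bigr].
\end{align*}
By \eqref{eq:key} and \eqref{eq:central} this is at most $KB$.\qed

\subsection{The lower bound}

We first show that the Chernoff bound for a linear form in exponential
variables loses little. We use three standard facts about log-concave
densities on the line \cite{lv}. They are closed under convolution, their tail
functions are log-concave, and they put mass at least $1/e$ on each side of
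their mean.

\begin{lemma}\label{lem:chernoff}
Let $W=\sum_{i=1}^{n+1}b_iZ_i$, with real $b_i$ and independent exponential
variables $Z_i$. Suppose that $M(t)=\E e^{tW}$ is finite at $t_0>0$. Then
either $M$ is nonincreasing on $[0,t_0]$, or
\[
\Pr[W>0]\ge\frac{c_1}{n}\min_{0\le t\le t_0}M(t),
\]
where $c_1\in(0,1/e]$ is an absolute constant.
\end{lemma}

\begin{proof}
The function $M$ is convex, so we may assume $M'(t_0)>0$. In particular $W$ is
not constant. If $\E W\ge0$, then $\Pr[W>0]\ge1/e=M(0)/e$. Otherwise $M'(t)=0$
for some $t\in(0,t_0)$.

Tilt the law by the density $e^{tW}/M(t)$. Under the tilted law, $tW$ is
distributed as $Y=\sum_i\frac{tb_i}{1-tb_i}Z_i$, and $\E Y=0$. Every
coefficient exceeds $-1$, so $\E(-Y)_+\le n+1$. Put $S(s)=\Pr[Y>s]$ and
$m=8(n+1)$. Markov's inequality gives $S(-m)\ge7/8$, while
$1/e\le S(0)\le1-1/e$. Since $S$ is log-concave,
\[
\frac{S(1)}{S(0)}\le\Bigl(\frac{S(0)}{S(-m)}\Bigr)^{1/m}\le(3/4)^{1/m}.
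\]
Hence
\[
\Pr[W>0]=M(t)\,\E[e^{-Y};\,Y>0]\ge M(t)\,\frac{S(0)-S(1)}{e}
\ge M(t)\,\frac{1-(3/4)^{1/m}}{e^2}.\qedhere
\]
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:binary}(b). By
\eqref{eq:precode} and $\nu_2\ge\nu$,
\begin{equation}\label{eq:low}
\Perr\ge2^{g-h-1}\Pr[\nu>g]\qquad(0\le g\le h).
\end{equation}
Decoding also fails if the first input symbol occurs in no row and in no
check, so
\begin{equation}\label{eq:uncovered}
\Perr\ge2^{-h}(1-\bar d/k)^n .
\end{equation}

Fix $u$, and let $B_u=\min_\eta(1-\eta)^hG_u(\eta)$. All minima over $\eta$
are taken on $[0,\frac12]$. For $0\le g\le h$ define
\[
H_g(\eta)=\frac{(1-\eta r_u)^{n+1}}{\prod_{l>g}(1-\eta w_{u,l})}.
\]
These functions are nonincreasing in $g$, and
\begin{equation}\label{eq:H}
H_g(0)=1,\qquad H_g(\eta)\ge\tfrac12(1-\eta)^gG_u(\eta).
\end{equation}
Call $g$ \emph{tight} if $\Pr[\nu>g]\ge(c_1/n)\min_\eta H_g(\eta)$. We claim
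that if $g$ is not tight, then $H_g$ is nonincreasing on $[0,\frac12]$.

If $n<k-g$, then $\nu>g$ always holds and $g$ is tight. So let $n\ge k-g$. The
$n+1$ spacings of $n$ uniform points are distributed as independent
exponential variables divided by their sum. Keeping only the constraint $u$ in
Theorem~\ref{thm:lt} gives $\Pr[\nu>g]\ge\Pr[W>0]$, where
\[
W=\sum_{l=g+1}^k(w_{u,l}-r_u)Z_l-r_u\sum_{i=1}^{n+1-k+g}Z'_i
\]
and all the $Z_l$ and $Z'_i$ are independent exponential variables. Under the
increasing substitution $t=\eta/(1-\eta r_u)$ we have $\E e^{tW}=H_g(\eta)$.
The claim now follows from Lemma~\ref{lem:chernoff}.

There are three cases.
\begin{itemize}
\item If $h$ is tight, then \eqref{eq:low} and \eqref{eq:H} give
$\Perr\ge c_1B_u/(4n)$.
\item If no $g\le h$ is tight, then $G_u(\frac12)\le2H_0(\frac12)\le2$. Hence
$B_u\le2^{1-h}$, and \eqref{eq:uncovered} gives
$\Perr\ge\frac12(1-\bar d/k)^nB_u$.
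\item Otherwise some $g<h$ is tight while $g+1$ is not. Then
\[
\min_\eta H_g\ge\min_\eta H_{g+1}=H_{g+1}(\tfrac12)\ge2^{-g-2}G_u(\tfrac12).
\]
By \eqref{eq:low},
$\Perr\ge\frac{c_1}{8n}2^{-h}G_u(\frac12)\ge\frac{c_1}{8n}B_u$.
\end{itemize}
Taking the maximum over $u$ completes the proof of Theorem~\ref{thm:binary},
with $c=c_1/8$.\qed

\subsection{Size of the correction term}

It remains to prove Lemma~\ref{lem:kraw}. A degree $d>k/2$ contributes at most
$\Omega_d$ to either expression in the definition of $\gamma$. So it suffices
to show that for $d,j\le k/2$,
\begin{equation}\label{eq:dich}
\text{either}\quad0\le\kappa_d(j)\le\pi_d(2j)\quad\text{or}\quad|\kappa_d(j)|\le C/k .
\end{equation}
The $\kappa_d$ are normalized Krawtchouk polynomials \cite{mws}. They satisfy
$\kappa_d(j)=\kappa_j(d)$. Writing $y=k-2j$ and $\kappa_i=\kappa_i(j)$, they
also satisfy
\begin{equation}\label{eq:rec}
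(k-i)\kappa_{i+1}=y\kappa_i-i\kappa_{i-1},\qquad\kappa_0=1,\quad\kappa_{-1}=0 .
\end{equation}

Suppose first that $\kappa_0,\dots,\kappa_d$ are all nonnegative. Induction in
\eqref{eq:rec} gives $\kappa_{i+1}\le\frac{(y-i)_+}{k-i}\kappa_i\le\kappa_i$
for $i<d$. The product of these ratios is $\pi_d(2j)$, so the first
alternative in \eqref{eq:dich} holds.

The nonnegativity is clear if $\min\{d,j\}\le1$. It also holds if $d\ge1$ and
$y^2\ge4d(k-d)$. Indeed, with $\tau=\sqrt{d/(k-d)}\le1$ we then have
$y\ge(k-i)\tau+i/\tau$ for all $i\le d$, and \eqref{eq:rec} gives
$\kappa_{i+1}\ge\tau\kappa_i>0$ by induction.

There remains the case $d,j\ge2$ and $y^2<4d(k-d)$. The last condition reads
$(k-2j)^2+(k-2d)^2<k^2$, which is symmetric in $d$ and $j$. To prove the
second alternative we may therefore assume $d\le j$.

Let $d\le k/16$, and define $\tau$ as above. For $i<d$, \eqref{eq:rec} gives
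$|\kappa_{i+1}|\le2\tau|\kappa_i|+\tau^2|\kappa_{i-1}|$. Hence
\[
|\kappa_d|\le\bigl((1+\sqrt2)\tau\bigr)^d\le(8d/k)^{d/2}\le\frac{8d}{k}\,2^{1-d/2}\le\frac{17}{k}.
\]

Let $d>k/16$, and put $m_i=\max\{|\kappa_i|,|\kappa_{i-1}|\}$. By
\eqref{eq:rec}, $|\kappa_{i+1}|\le\bigl(1-\frac{2(j-i)}{k-i}\bigr)m_i$. The
factor is at most $1$ for $i<d$, and at most $15/16$ for $i\le k/32$. So $m_i$
is nonincreasing up to $i=d$, and $m_{i+2}\le\frac{15}{16}m_i$ when
$i+1\le k/32$. Thus $|\kappa_d|\le(15/16)^{\lfloor k/64\rfloor}=O(1/k)$.\qed

\section{Discussion}

The transpose of an LT matrix is the parity-check matrix of an LDPC code with
independent columns. This is the class with Poisson check degrees mentioned at
the end of \cite{ms}. If $n$ positions of such a code are erased, the
codewords consistent with the received word form an affine space of dimension
$n-k+\nu_2$. When $n=O(k)$ and the column weights are at most $k/2$,
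Theorems~\ref{thm:lt} and \ref{thm:binary}(a) describe this dimension up to an
additive $O(\log k)$.

Our formulas are exact only for generic coefficients. For binary codes we lose
a polynomial factor, and $B\ge2^{-h}$. So Theorem~\ref{thm:binary}(b) says
little when $h=O(\log k)$, and in particular it does not give the ML error
probability of a binary LT code without a precode. It would be interesting to
find the true polynomial prefactor, to treat other small fields, and to
replace the random precode by the sparse precodes used in practice.

\begin{thebibliography}{99}

\bibitem{cegh}
A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien.
The rank of sparse random matrices. arXiv:1906.05757.

\bibitem{dn}
R.~W.~R. Darling and J.~R. Norris.
Structure of large random hypergraphs.
\emph{Ann. Appl. Probab.} 15, 2005.

\bibitem{dgm}
M.~Dietzfelbinger, A.~Goerdt, M.~Mitzenmacher, A.~Montanari, R.~Pagh and M.~Rink.
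Tight thresholds for cuckoo hashing via XORSAT.
In \emph{Proc. ICALP}, 2010. arXiv:0912.0287.

\bibitem{edmonds67}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{J. Res. Nat. Bur. Standards} 71B, 1967.

\bibitem{edmonds70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

\bibitem{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, vol.~II.
2nd ed., Wiley, 1971.

\bibitem{gkss}
M.~Glasgow, M.~Kwan, A.~Sah and M.~Sawhney.
The exact rank of sparse random graphs. arXiv:2303.05435.

\bibitem{jklp}
S.~Janson, D.~E. Knuth, T.~{\L}uczak and B.~Pittel.
The birth of the giant component.
\emph{Random Structures Algorithms} 4, 1993.

\bibitem{kls}
R.~Karp, M.~Luby and A.~Shokrollahi.
Finite length analysis of LT codes.
In \emph{Proc. IEEE ISIT}, 2004.

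\bibitem{lazaro}
F.~L\'azaro.
Fountain codes under maximum likelihood decoding. arXiv:1706.08739.

\bibitem{llbp}
F.~L\'azaro, G.~Liva, G.~Bauch and E.~Paolini.
Bounds on the error probability of Raptor codes under maximum likelihood decoding.
\emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{lv}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures Algorithms} 30, 2007.

\bibitem{lt}
M.~Luby.
LT codes.
In \emph{Proc. IEEE FOCS}, 2002.

\bibitem{mws}
F.~J. MacWilliams and N.~J.~A. Sloane.
\emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{ms}
E.~N. Maneva and A.~Shokrollahi.
New model for rigorous analysis of LT-codes. arXiv:cs/0512029.

\bibitem{mmu}
C.~M\'easson, A.~Montanari and R.~Urbanke.
Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding.
\emph{IEEE Trans. Inform. Theory} 54, 2008.

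\bibitem{ps}
B.~Pittel and G.~B. Sorkin.
The satisfiability threshold for $k$-XORSAT.
\emph{Combin. Probab. Comput.} 25, 2016.

\bibitem{postnikov}
A.~Postnikov.
Permutohedra, associahedra, and beyond.
\emph{Int. Math. Res. Not.}, 2009.

\bibitem{sellke}
T.~Sellke.
On the asymptotic distribution of the size of a stochastic epidemic.
\emph{J. Appl. Probab.} 20, 1983.

\bibitem{raptor}
A.~Shokrollahi.
Raptor codes.
\emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{zr}
C.~Zhang and L.~Ren.
Exact failure probabilities for $d$-choice cuckoo hashing. arXiv:2611.17688.

\end{thebibliography}

\end{document}
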